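\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mD}{\mathsf{D}}

\title{Sharp Density Thresholds and a Logarithmic Bandwidth Law for Convolutional Gridding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional gridding recovers a function from non-uniform Fourier data by applying a matrix of density compensation factors (DCFs) and one non-uniform fast Fourier transform (NFFT). Gelb and Song observed numerically that, with frequencies up to $n$, diagonal DCFs can fail to converge while a band of width $\log n$ succeeds. This paper determines when a band is needed, and how wide it must be, for jittered lattices and Poisson samples of density $\rho$. The results hold almost surely on every bounded convex domain $\Omega\subset\bR^d$, with the NFFT taken to be exact. Convergent diagonal DCFs exist if and only if $\rho\ge|\Omega-\Omega|$, which for symmetric $\Omega$ is $2^d$ times the Nyquist density. For $|\Omega|<\rho<|\Omega-\Omega|$ and DCFs of polynomial size, a bandwidth of order $\log n$ is necessary and sufficient for an algebraic rate of convergence. For DCFs of size $n^{o(1)}$ and $\rho\downarrow|\Omega|$, we find the constant in front of $\log n$ asymptotically for separated jitter in one dimension, and within a factor $\pi/2$ in higher dimensions.
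\end{abstract}

\section{Introduction}
Magnetic resonance imaging, synthetic aperture radar and radio interferometry all measure a Fourier transform at points that need not lie on a grid. The standard direct reconstruction is {\em convolutional gridding}, \cite{Jackson,Pipe}. The data are multiplied by precomputed weights, the {\em density compensation factors} (DCFs), and the resulting exponential sum is evaluated by one non-uniform fast Fourier transform (NFFT), \cite{Barnett,DR}. No linear system is solved after the data arrive.

Convergence depends on the DCFs. Gelb and Song, \cite{GS}, proposed replacing the diagonal matrix of DCFs by a banded one. In one-dimensional experiments with frequencies up to $n$, their diagonal DCFs did not converge, while a band of width proportional to $\log n$ did. They also suggested that every fixed width may fail. This raises three questions. Does the failure come from particular weights, or do all weights fail? Is $\log n$ the right width? What happens in higher dimensions?

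Later work gives partial information. Kircheis and Potts, \cite{KP2}, construct diagonal DCFs that are exact for trigonometric polynomials, under a rank condition that requires $2^d$ times as many samples as unknowns. Wind-Andersen, \cite{WA}, analyzes small perturbations of a grid and finds, in one dimension, that reweighting repairs all of them only from twofold oversampling onward. Huang, \cite{Huang}, studies the density needed for positive diagonal weights when the nodes may be chosen freely. Sparse corrections have been optimized numerically, \cite{KP1,KP2,Rosenfeld}, and direct solvers outside the gridding format use hierarchical matrices, \cite{LL}. We know of no earlier matching upper and lower bounds for banded DCFs above the Nyquist density.

The purpose of this paper is to answer the three questions for a class of random sampling patterns that contains jittered lattices and Poisson samples. Let $\rho$ be the sampling density and let $\Omega\subset\bR^d$ be a bounded convex field of view, so that the Nyquist density is its volume $|\Omega|$. We take the NFFT to be exact, and all three results hold almost surely.

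First, convergent diagonal DCFs exist if and only if
\[
\rho\ge|\Omega-\Omega| .
\]
No restriction is placed on their sign or size. For a square or a disk, traditional gridding thus needs four times the Nyquist density, and for a cube or a ball eight times, however small the jitter.

Second, in the whole range $|\Omega|<\rho<|\Omega-\Omega|$, DCFs of polynomial size can reconstruct smooth functions with error $O(n^{-s})$ if and only if they are allowed a bandwidth of order $\log n$. These two results form Theorem \ref{thm:main}.

Third, for DCFs of size $n^{o(1)}$ we estimate the constant (Theorem \ref{thm:constant}). For separated jitter on the unit interval, the least bandwidth is
\[
(1+o(1))\,\frac{s\log n}{\pi(\rho-1)}\qquad\text{as }n\to\infty\text{ and then }\rho\downarrow1 .
\]
For $d\ge2$ and $\rho\downarrow|\Omega|$, it is asymptotically between $1/\pi^2$ and $1/(2\pi)$ times $s\log n\cdot|\partial\Omega|/(\rho-|\Omega|)$.

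One observation drives both the upper and the lower bounds. If the object and the point of observation are translated together, then the error made by banded DCFs is a bandlimited function of the translation. Averaging over small translations therefore turns dense DCFs into banded ones. Conversely, the accuracy of a narrow band persists outside the field of view, where the samples are too sparse to support it.

Section \ref{sec:upper} reviews the algorithm and constructs the DCFs. Section \ref{sec:lower} proves the lower bounds and the main theorems. Section \ref{sec:edge} applies the construction to edge detection, and Section \ref{sec:conclusion} lists what remains open.

\section{Convolutional Gridding and the Local Frame Approximation}\label{sec:upper}
\subsection{The Banded Convolutional Gridding Algorithm}
Let $\Omega\subset\bR^d$ be bounded, open and convex, with $0\in\Omega$. Functions on $\Omega$ are extended by zero. We write $e_t(x)=e^{2\pi i t\cdot x}$ and $\hat f(t)=\langle f,e_t\rangle$, and $B_r$ is the open ball of radius $r$ about $0$. The symbol $\|\cdot\|$ denotes the $L^2$ norm on the domain in question, or the spectral norm of a matrix. Constants $c,C>0$ may change from line to line.

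We are given $\hat f(\lambda)$ for the nodes $\lambda\in\Lambda$ with $|\lambda|\le n$.

\begin{defn}
A {\em random pattern} is a set $\Lambda=\bigcup_{k\in\mathcal L}(k+X_k)$, where $\mathcal L$ is a lattice and the {\em cells} $X_k$ are independent, identically distributed finite lists of points in a fixed bounded set. We assume that $\bE\,\#X_0<\infty$ and that, given its length, a list has a joint probability density. The {\em density} of the pattern is $\rho=\bE\,\#X_0/\det\mathcal L$.
\end{defn}

The two main examples are the following.
\begin{enumerate}
\item Jittered Sampling: for some $\theta>0$,
\begin{equation}\label{eq:jitter}
\lambda_k=\rho^{-1/d}(k+\tau_k),\qquad k\in\bZ^d,
\end{equation}
with $\tau_k$ independent and uniform on $[-\theta,\theta]^d$. We call the jitter {\em separated} if $\theta<1/2$. The scheme of \cite{GS} has $d=\rho=|\Omega|=1$ and $\theta<1/2$.
\item Poisson Sampling: $\Lambda$ is a Poisson process of intensity $\rho$.
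\end{enumerate}

Let $\mD$ be a matrix indexed by the available nodes. Gridding applies $\mD$ to the data, spreads the result onto a grid with a kernel $\hat w$, applies the FFT and divides by the window $w$. Apart from truncation and aliasing, the window cancels and the output is
\begin{equation}\label{eq:AD}
A_\mD f=\sum_{\lambda,\mu}\mD_{\lambda\mu}\hat f(\mu)e_\lambda\qquad\text{on }\Omega .
\end{equation}
With $N\asymp n^d$ nodes and pixels, the NFFT evaluates this exponential sum to tolerance $\varepsilon$ in $O(N\log N+N\log^d(1/\varepsilon))$ operations, \cite{Barnett,DR}. We therefore analyze \eqref{eq:AD}. The {\em bandwidth} of $\mD$ is the largest $|\lambda-\mu|$ with $\mD_{\lambda\mu}\ne0$. For one-dimensional jitter, bandwidth $r$ corresponds to $2\rho r+O(1)$ diagonals.

\begin{defn}
A {\em scheme} is a sequence of matrices $\mD_n$ indexed by the nodes with $|\lambda|\le n$. It may depend on $\Lambda$ but not on $f$. We write $A_n=A_{\mD_n}$, and $r_n$ is the bandwidth of $\mD_n$.
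\begin{enumerate}[(i)]
\item The scheme {\em converges} if $\|f-A_nf\|\to0$ for each $f\in C_c^\infty(\Omega)$. It has {\em order} $s>0$ if $\|f-A_nf\|=O(n^{-s})$ for each such $f$.
\item It is {\em tempered} if $\|\mD_n\|\le n^{O(1)}$, and {\em stable} if $\|\mD_n\|\le n^{o(1)}$.
\end{enumerate}
\end{defn}

The requirements in (i) are weak, which strengthens the lower bounds. Put $n_*=n-\log^2n$. The schemes of order $s$ that we construct satisfy, for all large $n$, the stronger estimate
\begin{equation}\label{eq:goal}
\|f-A_nf\|\le\Big(\int_{|t|>n_*}|\hat f(t)|^2dt\Big)^{1/2}+n^{-s}\|f\|\qquad\text{for all }f\in L^2(\Omega).
\end{equation}
Up to the last term, this is the error of the truncated inverse Fourier integral.

\subsection{Completeness of Random Exponentials}
In this subsection and the next we take $\mathcal L=\bZ^d$. This can be arranged by dual linear changes of the variables $t$ and $x$, which preserve the ratio of $\rho$ to the volume of any set of points $x$.

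For a bounded measurable set $K$, let $\cN_K=\{f\in L^2(K):\hat f|_\Lambda=0\}$, let $\Pi_K$ be the orthogonal projection of $L^2(K)$ onto $\cN_K$, and put
\[
\Delta_K=\bE\int_{[0,1]^d}\|\Pi_Ke_t\|^2dt .
\]
This is the dimension of $\cN_K$ per unit volume. Counting dimensions in this way goes back to Landau, \cite{Landau}. Identity \eqref{eq:transport} below is the usual mass transport identity, as in \cite[Lemma 3.1]{Huang}. For other completeness results for random exponentials see \cite{Ghosh}.

\begin{prop}\label{prop:complete}
For a random pattern, $\Delta_K=\max(|K|-\rho,0)$. If $\rho\ge|K|$, then $\{e_\lambda\}_{\lambda\in\Lambda}$ is almost surely complete in $L^2(K)$.
\end{prop}
\begin{proof}
Define $T:L^2(K)\to\ell^2(\Lambda)$ by $(Tf)_\lambda=(\#X_k)^{-1/2}\hat f(\lambda)$ for $\lambda\in k+X_k$. It is bounded, because Sobolev embedding gives $\sum_k\sup_{k+B}|\hat f|^2\le C\|f\|^2$ for any fixed ball $B$. Let $T=U|T|$ be its polar decomposition and put $u_\lambda=U^*\delta_\lambda$. Then $\|u_\lambda\|\le1$, with equality if $\delta_\lambda$ is in the range of $T$. Moreover
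\[
\sum_\lambda|\hat u_\lambda(t)|^2=\|Ue_t\|^2=|K|-\|\Pi_Ke_t\|^2 .
\]
Translating $\Lambda$ by $k\in\bZ^d$ preserves its law and translates the functions $\hat u_\lambda$ by $k$. Hence, by Plancherel's theorem,
\begin{equation}\label{eq:transport}
|K|-\Delta_K=\sum_k\bE\sum_{\lambda\in X_0}\int_{[0,1]^d-k}|\hat u_\lambda|^2=\bE\sum_{\lambda\in X_0}\|u_\lambda\|^2\le\rho .
\end{equation}

The event $\cN_K=\{0\}$ is invariant under shifts of the cells, so it has probability $0$ or $1$. If it has probability $1$, then $\Delta_K=0$, and $|K|\le\rho$ by \eqref{eq:transport}.

Otherwise $\Delta_K>0$. Condition on the length of $X_0$ and on all nodes except the $i$th entry $\lambda$ of $X_0$. The conditioning determines the space of $f\in L^2(K)$ whose transforms vanish at all the other nodes. This space is nonzero, so the common zeros of these entire functions form a null set in $\bR^d$. Since $\lambda$ has a conditional density, it almost surely avoids that set, and then $\delta_\lambda$ is in the range of $T$. Thus equality holds in \eqref{eq:transport}, and $|K|-\rho=\Delta_K>0$.
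\end{proof}

\begin{cor}\label{cor:psi}
Let $W$ be bounded and open, with $0\in W$ and $|W|>\rho$. Almost surely there is $\psi\in C_c^\infty(W)$ with $\hat\psi|_\Lambda=0$ and $\psi(0)\ne0$.
\end{cor}
\begin{proof}
Choose a compact $K$ and $\delta>0$ with $|K|>\rho$ and $B_\delta\subset K\subset K+B_\delta\subset W$. Proposition \ref{prop:complete} gives $\Delta_{K\setminus B_\delta}<\Delta_K$. So the invariant event $\cN_{K\setminus B_\delta}\ne\cN_K$ has positive probability, and therefore probability one. On this event some $f\in\cN_K$ is not zero almost everywhere on $B_\delta$. Take $\psi=f*\varphi$ with a suitable $\varphi\in C_c^\infty(B_\delta)$.
\end{proof}

\subsection{The Local Frame Approximation}
Random patterns need not generate frames, \cite{BG}, and the usual bounds on random Fourier matrices require logarithmic oversampling, \cite{GPR}. We use a weaker inequality that holds at every density above the Nyquist density. Let $Q_R=[-R/2,R/2)^d$. For a convex body $K$, let $\cT_R(K)\subset L^2(Q_R)$ be the span of the periodic functions $t\mapsto e^{2\pi it\cdot x}$ with $x\in K\cap R^{-1}\bZ^d$.

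\begin{prop}\label{prop:sampling}
Let $\Lambda$ be a random pattern with $\rho>|K|$ whose cells have at most $m$ points. There is an integer $q$ with the following property. For each $\kappa>0$ there is $c>0$ such that, for all large multiples $R$ of $q$, with probability at least $1-2e^{-cR^d}$,
\begin{equation}\label{eq:sampling}
\|P\|_\infty\le e^{\kappa R}\max_{\Lambda\cap Q_R}|P|\qquad\text{for all }P\in\cT_R(K).
\end{equation}
\end{prop}
\begin{proof}
Let $\Lambda''$ consist of the nodes from the cells $k\in q\bZ^d$, and let $\Lambda'$ be the remaining nodes. These are independent random patterns. Fix $q$ so large that $\Lambda'$ has density greater than $|K|$. We show that $\Lambda'$ controls everything outside a small subspace, and that $\Lambda''$ controls this subspace. The probabilistic inequalities used are in \cite[Chapters 2--4]{DL}. The small number $\delta>0$ is chosen in Step 3.

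{\em Step 1: the exceptional subspace.} Call $t$ good if there are coefficients $a_\lambda$, indexed by the $\lambda\in\Lambda'$ with $|\lambda-t|<T$, such that
\[
\sum|a_\lambda|\le T,\qquad\Big\|e_t-\sum a_\lambda e_\lambda\Big\|^2_{L^2(K)}<\delta .
\]
By Proposition \ref{prop:complete} and dominated convergence, we can fix $T$ so that the expected proportion of bad points in a period cube is at most $\delta$. Let $V\subset\cT_R(K)$ be spanned by the eigenvectors of the form $\sum_{\lambda\in\Lambda'\cap Q_R}|P(\lambda)|^2$ with eigenvalues below $\alpha=1/(4T^2|B_T|)$. Take an orthonormal basis $P_i$ of $V$ and put $v=\sum|P_i|^2$. For large $R$,
\[
v\le R^{-d}\dim\cT_R(K)\le2|K|,\qquad\sum_{\lambda\in\Lambda'\cap Q_R}v(\lambda)\le\alpha\dim V .
\]
For good $t$, the functional $P\mapsto P(t)-\sum a_\lambda P(\lambda)$ has squared norm
\[
R^{-d}\sum_{x\in K\cap R^{-1}\bZ^d}\Big|1-\sum_\lambda a_\lambda e_{\lambda-t}(x)\Big|^2 .
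\]
The summand is bounded and Lipschitz in $x$, with constants depending only on $T$. So this Riemann sum is at most $2\delta$ for large $R$. If also $t+B_T\subset Q_R$, it follows that
\[
v(t)\le4\delta+2T^2\sum_{\lambda\in\Lambda',\,|\lambda-t|<T}v(\lambda).
\]
Integrating over $Q_R$, and using $v\le2|K|$ at the remaining points, gives
\[
\dim V\le4\delta R^d+\tfrac12\dim V+2|K|\big(|\{t\in Q_R\text{ bad}\}|+2dTR^{d-1}\big).
\]
Thus $\bE\dim V\le C_1\delta R^d$ for large $R$, with $C_1$ independent of $\delta$. Only $O(R^d)$ cells affect $V$, and changing one of them changes $\dim V$ by at most $m$. By the bounded differences inequality, $\dim V\le2C_1\delta R^d$ with probability at least $1-e^{-cR^d}$.

{\em Step 2: every polynomial is large on a large set.} Let $\nu(E)=\bE\,\#(\Lambda''\cap E)$. We claim that there is $\beta>0$, independent of $\delta$, such that for large $R$ and all $P\in\cT_R(K)$ with $\|P\|_\infty=1$,
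\begin{equation}\label{eq:large}
\nu\{t\in Q_R:|P(t)|\ge e^{-\kappa R}\}\ge\beta R^d .
\end{equation}
Put $y=(\ell,\dots,\ell)$ and $b=2\pi d\max_K|x|_\infty$. A shift by $\pm iy$ increases the supremum norm on $\cT_R(K)$ by at most the factor $e^{b\ell}$. Hence $|P(t^0+iy)|\ge e^{-b\ell}$ for some real $t^0$. The Poisson inequality in each variable gives
\[
-b\ell\le b\ell+\int_{\bR^d}\log|P(t)|\prod_{j=1}^d\frac{\ell}{\pi((t_j-t_j^0)^2+\ell^2)}\,dt .
\]
Since $\log|P|\le0$, the mean of $-\log|P|$ on the cube $t^0+[-\ell,\ell]^d$ is at most $2\pi^db\ell$. Take $\ell=\varepsilon R$ with $\varepsilon<1/2$. Then $|P|<e^{-\kappa R}$ on a proportion at most $2\pi^db\varepsilon/\kappa$ of the cube. The measure $\nu$ has a nonzero, periodic, locally integrable density. So for small fixed $\varepsilon$ and large $R$, this part carries at most half of the $\nu$-measure of the cube. As $P$ and $\nu$ are both $R\bZ^d$-periodic, \eqref{eq:large} follows.

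{\em Step 3: the reserved nodes meet these sets.} Condition on $\Lambda'$, with $\dim V\le2C_1\delta R^d$. Consider the sets $E=\{t\in Q_R:\operatorname{Re}P(t)\ge1\}$ with $P\in V$, and put
\[
Z=\sup_E|\#(\Lambda''\cap E)-\nu(E)| .
\]
These sets have Vapnik--Chervonenkis dimension at most $2\dim V+1$. By Sauer's lemma they cut out at most $\exp(C\delta\log(1/\delta)R^d)$ subsets of the $O(R^d)$ nodes. Each count is a sum of $O(R^d)$ independent terms bounded by $m$. Symmetrization and the maximal inequality for Rademacher sums therefore give $\bE Z\le C\sqrt{\delta\log(1/\delta)}\,R^d$, with $C$ independent of $\delta$. Choose $\delta$ so that this is at most $\beta R^d/8$. By bounded differences, $Z<\beta R^d/4$ with probability at least $1-e^{-cR^d}$.

Let $P\in V$ with $\|P\|_\infty=1$. By \eqref{eq:large}, one of the four sets $\{t\in Q_R:\operatorname{Re}(2i^je^{\kappa R}P(t))\ge1\}$ has $\nu$-measure at least $\beta R^d/4$. It must contain a node of $\Lambda''$. Hence $\|P\|_\infty\le2e^{\kappa R}\max_{\Lambda''\cap Q_R}|P|$ for all $P\in V$.

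{\em Step 4: conclusion.} Let $\max_{\Lambda\cap Q_R}|P|\le1$, and write $P=P_1+P_2$ with $P_1\in V$ and $P_2\perp V$. The definition of $V$ gives $\alpha\|P_2\|^2\le CR^d$, so $\|P_2\|_\infty\le CR^{d/2}$. Step 3 gives $\|P_1\|_\infty\le2e^{\kappa R}(1+CR^{d/2})$. This proves \eqref{eq:sampling} with $2\kappa$ in place of $\kappa$, which suffices.
\end{proof}

The property needed for gridding is the following.

\begin{defn}\label{def:local}
A set $\Lambda$ is a {\em local frame} for $K$ if for each $p>0$ there are $C>0$ and numbers $1\le H_n\le n^{O(1)}$ such that, for all large $n$, there are measurable functions $a_\lambda(t)$ on $|t|\le n$ with the following properties:
\begin{enumerate}[(i)]
\item $\sup_K|e_t-\sum_\lambda a_\lambda(t)e_\lambda|\le n^{-p}$ and $\sum_\lambda|a_\lambda(t)|\le H_n$;
\item $a_\lambda(t)=0$ when $|\lambda-t|>C\log n$;
\item each unit ball contains at most $C$ nodes with $a_\lambda\not\equiv0$.
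\end{enumerate}
The local frame is {\em stable} if one can always take $H_n=n^{o(1)}$.
\end{defn}

\begin{prop}\label{prop:local}
Let $K$ be a convex body and $K_\delta=K+[-\delta,\delta]^d$.
\begin{enumerate}[(a)]
\item A random pattern with $\rho>|K|$ is almost surely a local frame for $K$, and a stable one if $d\ge2$.
\item If $\{e_\lambda\}_{\lambda\in\Lambda}$ is a frame for $L^2(K_\delta)$ for some $\delta>0$, then $\Lambda$ is a stable local frame for $K$.
\end{enumerate}
\end{prop}
\begin{proof}
We use the classical device of a bandlimited multiplier. For $l=\lfloor\delta R/2\rfloor$ put
\[
g(\xi)=\prod_{j=1}^d\Big(\frac{\sin(2\pi\delta\xi_j/l)}{2\pi\delta\xi_j/l}\Big)^l,\qquad\text{so that}\quad|g(\xi)|\le\min\Big\{1,\Big(\frac R{4\pi|\xi|_\infty}\Big)^l\Big\}.
\]
For $x\in K$, the function $F(\xi)=e_\xi(x)g(\xi-t)$ has spectrum in $K_\delta$, and $F(t)=e_t(x)$.

(a) Choose $\delta$ with $|K_\delta|<\rho$. Discard the cells with more than $m$ points, where $m$ is so large that the density still exceeds $|K_\delta|$. Let $\kappa\le\delta/4$, suppose that \eqref{eq:sampling} holds for $K_\delta$, and let $t\in Q_{R/2}$. By the Hahn--Banach theorem there are $b_\lambda$, $\lambda\in\Lambda\cap Q_R$, with $\sum|b_\lambda|\le e^{\kappa R}$ and $P(t)=\sum b_\lambda P(\lambda)$ on $\cT_R(K_\delta)$.

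By Poisson summation, $P=\sum_{j\in\bZ^d}F(\cdot+Rj)$ belongs to $\cT_R(K_\delta)$. For $\xi\in Q_R$ and $j\ne0$ we have $|\xi+Rj-t|_\infty\ge R|j|_\infty/4$, so $|P-F|\le C\pi^{-l}$ on $Q_R$. With $a_\lambda(t)=b_\lambda g(\lambda-t)$ we obtain, for large $R$,
\[
\sup_K\Big|e_t-\sum a_\lambda(t)e_\lambda\Big|\le C(1+e^{\kappa R})\pi^{-l}\le e^{-\delta R/4}.
\]
Take $R=C_0\log n+O(1)$ with $C_0\ge4(p+1)/\delta$, and apply this in the $O(n^d)$ integer translates of $Q_R$ needed to reach all $|t|\le n$. The probability of any failure is $O(n^de^{-cR^d})$. For $d=1$ this is summable in $n$ if $C_0$ is large. For $d\ge2$ it is summable for fixed $C_0$ and every $\kappa$, so $\kappa$ may tend to zero slowly. The Borel--Cantelli lemma gives the assertion with $H_n=e^{\kappa R}$. For measurability, take $a_\lambda$ constant on cubes of side $n^{-p-1}$.

(b) A frame has boundedly many nodes in each unit ball, and $e_t=\sum b_\lambda e_\lambda$ in $L^2(K_\delta)$ with $\sum|b_\lambda|^2\le C$. Integrating against $\hat F$ gives $F(t)=\sum b_\lambda F(\lambda)$. Put $a_\lambda(t)=b_\lambda g(\lambda-t)$ for $|\lambda-t|_\infty\le R$, and zero otherwise. By the Cauchy--Schwarz inequality the error is at most $CR^{d/2}(4\pi)^{-l}$, and $\sum|a_\lambda(t)|\le CR^{d/2}$. Now take $R=C_0\log n$ as before.
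\end{proof}

\subsection{From Local Frames to Banded Density Compensation}
A local frame already gives DCFs of logarithmic bandwidth, but with an uncontrolled constant. We reduce the band with a taper of Kaiser--Bessel type, cf.\ \cite{Barnett,Jackson}.

\begin{lem}\label{lem:taper}
Let $\eta>0$. For large $r$ there is an even function $\zeta_r$ such that $\int\zeta_r=1$, $\int|\zeta_r|\le2$, $\hat\zeta_r$ vanishes outside $B_r$, and
\[
\int_{|u|\ge\eta}|\zeta_r|\le Cr^{d/2}e^{-2\pi\eta r}.
\]
\end{lem}
\begin{proof}
Fix an even Schwartz function $\varphi\ge0$ with $\varphi(0)>0$ and spectrum in $B_1$. Consider
\[
\varphi(u)\cos\big(2\pi(r-1)\sqrt{|u|^2-\eta^2}\big).
\]
The cosine is bounded on $\bR^d$ and entire of spherical type $2\pi(r-1)$, so the product has spectrum in $B_r$. The product is nonnegative on $B_\eta$ and at most $\varphi$ in modulus outside. It is at least $ce^{2\pi\eta r}$ for $|u|\le r^{-1/2}$. Divide it by its integral.
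\end{proof}

\begin{algorithm}\label{alg}
Given a local frame for $\overline{\Omega+B_\eta}$, a bandwidth $r$, and a filter $\sigma$ with $|\sigma|\le1$ that vanishes for $|t|>n_*$.
\begin{enumerate}
\item Form $\mD^0_{\lambda\mu}=\int\sigma(t)a_\lambda(t)\overline{a_\mu(t)}\,dt$.
\item Apply the taper: $\mD_{\lambda\mu}=\hat\zeta_r(\lambda-\mu)\,\mD^0_{\lambda\mu}$.
\item For each set of data, evaluate \eqref{eq:AD} by the NFFT.
\end{enumerate}
\end{algorithm}

For large $n$, only nodes with $|\lambda|\le n$ occur, and each row of $\mD$ has $O(r^d)$ nonzero entries.

\begin{thm}\label{thm:upper}
Let $s,\eta>0$.
\begin{enumerate}[(a)]
\item If $\Lambda$ is a local frame for $\overline{\Omega+B_\eta}$, then some tempered scheme with $r_n=O(\log n)$ satisfies \eqref{eq:goal}. If the local frame is stable, the scheme can be taken stable, with $r_n\le(1+o(1))\,s\log n/(2\pi\eta)$.
\item If $\Lambda$ is a local frame for $\overline{\Omega-\Omega}$, then some tempered diagonal scheme satisfies \eqref{eq:goal}.
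\end{enumerate}
\end{thm}
\begin{proof}
Take $p=s+d+1$ in Definition \ref{def:local}. Let $S$ be convolution with $k=\int\sigma(t)e_t\,dt$. It suffices to achieve $\|A_\mD-S\|\le n^{-s}$ on $L^2(\Omega)$, since \eqref{eq:goal} follows when $\sigma$ is the indicator of $B_{n_*}$.

(a) Each absolute row or column sum of $\mD^0$ is at most $H_n\sup_\lambda\int|a_\lambda|\le CH_n^2\log^dn$. By Schur's test, $\|\mD^0\|$ and $\|\mD\|$ are at most $CH_n^2\log^dn$. With $P_t=\sum a_\lambda(t)e_\lambda$, the operator $A_{\mD^0}$ has kernel $k^0(x,y)=\int\sigma(t)P_t(x)\overline{P_t(y)}\,dt$. Replacing $(x,y)$ by $(x+u,y+u)$ multiplies $\mD^0_{\lambda\mu}$ by $e_{\lambda-\mu}(u)$. Therefore $A_\mD-S$ has kernel
\begin{equation}\label{eq:kernel}
\int\zeta_r(u)\big[k^0(x+u,y+u)-k(x-y)\big]\,du .
\end{equation}
For $|u|<\eta$ and $x,y\in\Omega$, the bracket is at most $3n^{-p}|B_n|$ in modulus. For every $u$, it is the kernel of an operator on $L^2(\Omega)$ of norm at most $C\|\mD^0\|+1$. Indeed, the phases amount to a unitary conjugation of $\mD^0$, and the exponentials in use satisfy a uniform Bessel inequality by Definition \ref{def:local}(iii). Hence
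\[
\|A_\mD-S\|\le Cn^{-s-1}+CH_n^2(\log n)^d\,r^{d/2}e^{-2\pi\eta r}.
\]
This is at most $n^{-s}$ for some $r=(1+o(1))(s\log n+2\log H_n)/(2\pi\eta)$.

(b) Put $\mD_{\lambda\lambda}=\int\sigma(t)a_\lambda(t)\,dt$. The kernel of $A_\mD$ is $\int\sigma(t)P_t(x-y)\,dt$, which is within $n^{-p}|B_n|$ of $k(x-y)$ on $\Omega\times\Omega$.
\end{proof}

\begin{rem}
Applying these DCFs costs $O(N\log^dN)$ operations, the same order as the NFFT at polynomial accuracy. By Proposition \ref{prop:local}(b), part (a) also covers every deterministic pattern that gives a Fourier frame on a neighborhood of $\overline\Omega$, such as the spiral patterns of \cite{BW}.
\end{rem}

\section{Lower Bounds and the Density Thresholds}\label{sec:lower}
\subsection{The Error as a Bandlimited Function}
Translating an exponential expansion changes only the phases of its coefficients, a fact used in \cite{KNO} to rule out Riesz bases. We combine it with the band structure. Fix a scheme. For $\phi,\chi\in C_c^\infty(\bR^d)$ write $\phi_x=\phi(\cdot-x)$, and define
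\begin{equation}\label{eq:Psi}
\Psi_\phi(x)=\langle A_n\phi_x-\phi_x,\chi_x\rangle=\sum_{\lambda,\mu}(\mD_n)_{\lambda\mu}\,\hat\phi(\mu)\,\overline{\hat\chi(\lambda)}\,e_{\lambda-\mu}(x)-\langle\phi,\chi\rangle .
\end{equation}
Here \eqref{eq:AD} is read on all of $\bR^d$. Call a compact set $J$ {\em visible} for $\phi$ if $\phi_x$ and $\chi_x$ are supported in $\Omega$ for all $x\in J$. We use three properties of $\Psi_\phi$.
\begin{enumerate}[(P1)]
\item On any line parametrized by arc length, $\Psi_\phi$ is an exponential sum with frequencies in $[-r_n,r_n]$.
\item $\sup_{\bR^d}|\Psi_\phi|\le C(1+\|\mD_n\|)$.
\item If $J$ is visible, then $\Psi_\phi\to0$ pointwise on $J$ for a convergent scheme, and $\sup_J|\Psi_\phi|=O(n^{-s})$ for a scheme of order $s$.
\end{enumerate}
Property (P1) is clear. Property (P2) holds because $\sum_\Lambda(1+|\lambda|)^{-d-1}$ has finite mean, so that almost surely all Schwartz functions restrict to $\ell^2(\Lambda)$. For the uniformity in (P3), apply the Banach--Steinhaus theorem to $n^s(A_n-I)$ on the Fr\'echet space of smooth functions supported in a fixed compact subset of $\Omega$. The translates $\phi_x$, $x\in J$, form a bounded set there.

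\begin{lem}\label{lem:split}
Let $W$ be as in Corollary \ref{cor:psi}. Suppose that for each $v\in W$ we have a compact segment $J_v\subset\Omega$ with $J_v+v\subset\Omega$. Almost surely there are $\chi$ and finitely many $\phi_j$, each with one of the $J_v$ as a visible set, such that for every scheme and every $n$,
\begin{equation}\label{eq:minusone}
\sum_j\Psi_{\phi_j}\equiv-1 .
\end{equation}
\end{lem}
\begin{proof}
Take $\psi$ from Corollary \ref{cor:psi}. The segment $J_v$ is visible whenever $\phi$ is supported near $v$ and $\chi$ is supported near $0$. By compactness and a partition of unity, write $\psi=\sum\phi_j$ with pieces of this kind. Since $\psi(0)\ne0$, there is $\chi$ supported arbitrarily near $0$ with $\langle\psi,\chi\rangle=1$. Since $\hat\psi|_\Lambda=0$, formula \eqref{eq:Psi} gives $\Psi_\psi\equiv-1$.
\end{proof}

Each term in \eqref{eq:minusone} is small on its own segment. The next lemma carries this smallness to a common point. Part (b) is the standard potential theoretic estimate, of the kind used for bandlimited approximation of a step function, cf.\ \cite{EY}.

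\begin{lem}\label{lem:extrap}
Let $\Psi$ be a finite exponential sum with frequencies in $[-r,r]$ and $|\Psi|\le M$ on $\bR$.
\begin{enumerate}[(a)]
\item Let $J\subset J'$ be compact intervals of positive length. There is $C=C(J,J')>1$ such that, for all integers $p\ge1$,
\[
\sup_{J'}|\Psi|\le C^p\max_{J_p}|\Psi|+(Cr/p)^pM,
\]
where $J_p$ is a set of $p$ points of $J$ with spacing $|J|/p$.
\item Let $a,b>0$ and $\Gamma=\bR\setminus(-b,a)$. Suppose $|\Psi|\le\varepsilon$ on a finite union of intervals $J\subset\Gamma$. Then
\[
|\Psi(0)|\le e^{2\pi r\sqrt{ab}}\,\varepsilon^{\omega}M^{1-\omega},
\]
where $\omega=\omega(J)$ is the harmonic measure of $J$ at $0$ in $\mathbb C\setminus\Gamma$. Moreover
\begin{equation}\label{eq:omega}
\omega([a,L])=\frac2\pi\arctan\sqrt{\frac{b(L-a)}{a(L+b)}} .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(a) Interpolate $\Psi$ at $J_p$. On $J'$, the moduli of the Lagrange polynomials sum to at most $(2p|J'|/|J|)^{p-1}/(p-1)!\le C^p$. By Bernstein's inequality the remainder is at most $(2\pi r|J'|)^pM/p!$.

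(b) The function $G(z)=\operatorname{Re}\sqrt{(a-z)(b+z)}$ is positive and harmonic off $\Gamma$, and vanishes on $\Gamma$. The identity $2(\operatorname{Re}\sqrt w)^2=|w|+\operatorname{Re}w$ shows that $G(z)\ge|\operatorname{Im}z|$. Since $|\Psi(z)|\le Me^{2\pi r|\operatorname{Im}z|}$, the subharmonic function $\log|\Psi|-2\pi rG$ is at most $\log M$. The two constants theorem, \cite{Ransford}, gives the estimate. Finally, $z\mapsto\sqrt{b(a-z)/(a(b+z))}$ maps $\mathbb C\setminus\Gamma$ onto the right half plane and $0$ to $1$, which gives \eqref{eq:omega}.
\end{proof}

\subsection{The Two Density Thresholds}
We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\Omega\subset\bR^d$ be bounded, open and convex, let $\Lambda$ be a random pattern of density $\rho$, and let $s>0$. Almost surely the following hold.
\begin{enumerate}[(i)]
\item If $\rho<|\Omega|$, no scheme converges.
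\item If $\rho>|\Omega|$, some tempered scheme with $r_n=O(\log n)$ satisfies \eqref{eq:goal}, and so has order $s$.
\item If $\rho<|\Omega-\Omega|$, every tempered scheme of order $s$ has $\liminf r_n/\log n>0$, and no scheme with bounded $r_n$ and bounded $\|\mD_n\|$ converges.
\item A convergent diagonal scheme, with DCFs of any size, exists if and only if $\rho\ge|\Omega-\Omega|$. If $\rho>|\Omega-\Omega|$, some tempered diagonal scheme satisfies \eqref{eq:goal}.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), Corollary \ref{cor:psi} with $W=\Omega$ gives a nonzero test function whose samples all vanish. Part (ii) and the last assertion of (iv) follow from Proposition \ref{prop:local}(a) and Theorem \ref{thm:upper}, with $\eta$ so small that $|\Omega+B_\eta|<\rho$.

Let $W=\Omega-\Omega$ and $\rho<|W|$. For $v\in W$, the set $\Omega\cap(\Omega-v)$ is open and nonempty. It therefore contains a segment $J_v$ of positive length on a line through $0$, and Lemma \ref{lem:split} applies. In each of the following cases we show that $\Psi_{\phi_j}(0)\to0$ for every $j$, which contradicts \eqref{eq:minusone}.

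Suppose the scheme is diagonal and converges. Then $\Psi_{\phi_j}$ is constant, and (P3) suffices.

Suppose the scheme converges, with $r_n$ and $\|\mD_n\|$ bounded. Lemma \ref{lem:extrap}(a) gives $\limsup_n|\Psi_{\phi_j}(0)|\le C(C/p)^p$ for every $p$, so the limit is zero.

Suppose the scheme is tempered and of order $s$, with $r_n=o(\log n)$ along a subsequence. Use Lemma \ref{lem:extrap}(a) with $p=\lfloor s\log n/(2\log C)\rfloor$. The first term is $O(n^{-s/2})$. Along the subsequence, $(Cr_n/p)^p$ decays faster than every power of $n$, so the second term also tends to zero. This proves (iii) and the necessity in (iv).

Finally let $\rho\ge|W|$, and let $\varphi_j$ be a smooth approximate identity. By Proposition \ref{prop:complete} there are finite sums $P_j=\sum\alpha^{(j)}_\lambda e_\lambda$ with $\|P_j-\varphi_j\|_{L^1(W)}\to0$. The diagonal DCFs $\alpha^{(j)}$ produce $P_j*f$, which tends to $f$ in $L^2(\Omega)$ by Young's inequality. Letting $j$ grow slowly with $n$ gives a convergent scheme.
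\end{proof}

For separated jitter on an interval, the assumptions on the size of the DCFs can be removed. In particular, for the jittered samples of \cite{GS}, no DCFs of fixed bandwidth converge.

\begin{prop}\label{prop:free}
Let $\Omega=(-\frac12,\frac12)$, and let $\Lambda$ be given by \eqref{eq:jitter} with $\theta<1/2$ and $\rho<2$. Then both assertions of Theorem \ref{thm:main}(iii) hold with no assumption on $\|\mD_n\|$.
\end{prop}
\begin{proof}
Put $\varepsilon_n=n^{-s}$ for a scheme of order $s$, and $\varepsilon_n=1$ for a convergent one. Fix compact intervals $I\subset\operatorname{int}I'$ and $I'\subset(-1,1)$ with $|I|>\rho$. The Beurling--Kahane theorem, \cite{OU}, states that a separated set of upper uniform density less than $|I|$ gives a Riesz sequence of exponentials in $L^2(I)$. Let $g_\mu$ be the biorthogonal system, which is bounded in $L^2(I)$.

As in Lemma \ref{lem:split}, choose a partition of unity on $I'$, visible intervals for its pieces, and a function $\chi$. We now require $\int\chi=1$ and $I+\operatorname{supp}\chi\subset I'$. The Banach--Steinhaus theorem gives an integer $k$ such that $\|f-A_nf\|\le C\varepsilon_n\|f\|_{C^k}$ for all smooth $f$ supported in the compact subset of $\Omega$ involved. Put
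\[
M=1+\max_{\lambda,\mu}|(\mD_n)_{\lambda\mu}|(1+|\mu|)^{-k}.
\]

Fix $\lambda$ and $\mu$, and let $\phi=g_\mu*(e_\mu\chi)$. Then $\hat\phi$ equals $1$ at $\mu$ and $0$ at the other nodes, and $e_{-\mu}\phi$ is bounded in $C_c^\infty(I')$ uniformly in $\mu$. Form \eqref{eq:Psi} with $e_\lambda\chi$ in place of $\chi$. The lower Riesz bound gives
\[
|(\mD_n)_{\lambda\mu}|\le C+C\sup_I|\Psi_\phi| .
\]
Split $\phi$ into pieces $\phi_j$ by the partition of unity. Each $\Psi_{\phi_j}$ is at most $C\varepsilon_n(1+|\mu|)^k$ on its visible interval. It is at most $CM(1+|\mu|)^k$ on $\bR$, because $\hat\phi_j(\mu+\cdot)$ and $\hat\chi$ decay rapidly, uniformly in $\mu$. Lemma \ref{lem:extrap}(a) now yields
\[
M\le C+C^{p+1}\varepsilon_n+C(Cr_n/p)^pM .
\]
Taking $p$ to be a large multiple of $\lceil r_n\rceil+1$ gives $M\le C(1+e^{Cr_n}\varepsilon_n)$. So $M$ is bounded if $r_n$ is bounded. For a scheme of order $s$, it is also bounded along any subsequence with $r_n=o(\log n)$. The proof of Theorem \ref{thm:main}(iii) used $\|\mD_n\|$ only through (P2), which remains true with $M$ in place of $1+\|\mD_n\|$.
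\end{proof}

\subsection{The Constant in the Logarithmic Law}
Fix $s>0$, and let $\gamma$ be the infimum of $\limsup_n r_n/(s\log n)$ over all stable schemes of order $s$.

\begin{thm}\label{thm:constant}
\begin{enumerate}[(i)]
\item Let $\Omega=(-\frac12,\frac12)$, and let $\Lambda$ be given by \eqref{eq:jitter} with $\theta<1/2$ and $1<\rho<2$. Almost surely
\[
\sqrt{\frac{2-\rho}{\rho}}\;\frac1{\pi(\rho-1)}\le\gamma\le\frac1{\pi(\rho-1)} .
\]
\item Let $d\ge2$, let $\Lambda$ be a random pattern with $\rho>|\Omega|$, and define $\eta_0$ by $|\Omega+B_{\eta_0}|=\rho$. Almost surely
\[
\frac{1-C\eta_0^{1/3}}{\pi^2\eta_0}\le\gamma\le\frac1{2\pi\eta_0},
\]
where $C$ depends only on $\Omega$. As $\rho\downarrow|\Omega|$ we have $\eta_0\sim(\rho-|\Omega|)/|\partial\Omega|$, where $|\partial\Omega|$ is the surface area.
\end{enumerate}
\end{thm}
\begin{proof}
In (i) put $\eta_0=(\rho-1)/2$. Both upper bounds follow from Theorem \ref{thm:upper}(a) as $\eta\uparrow\eta_0$. The stable local frame comes from Proposition \ref{prop:local}(a) in case (ii). In case (i) it comes from Proposition \ref{prop:local}(b) and the theorem of Duffin and Schaeffer, \cite{DS}: a separated sequence with $\lambda_k-k/\rho$ bounded gives a frame on every interval shorter than $\rho$.

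For the lower bounds, take a stable scheme of order $s$ with $r_n\le\gamma's\log n$ for large $n$.

(i) Let $\eta_0<\eta<1/2$, and let $h=\eta/m$ with $m$ a large integer. Take $\psi$ from Corollary \ref{cor:psi} for $W=(-\frac12-\eta,\frac12+\eta)$. Take $\chi$ supported in $(-h,h)$ with $\langle\psi,\chi\rangle=1$. Write $\psi=\phi_-+\phi_+$, with supports in $(-\frac12-\eta,h)$ and $(-h,\frac12+\eta)$ respectively. The interval $J=[\eta,\frac12-h]$ is visible for $\phi_-$, and $-J$ is visible for $\phi_+$. Since $\Psi_{\phi_-}+\Psi_{\phi_+}\equiv-1$,
\[
\Psi_{\phi_-}=O(n^{-s})\ \text{ on }J,\qquad\Psi_{\phi_-}=-1+O(n^{-s})\ \text{ on }-J .
\]
Put $\Phi(x)=\Psi_{\phi_-}(x+h)-\Psi_{\phi_-}(x-h)$, $\ell=\eta+h$ and $L=\frac12-2h$. Then $\Phi=O(n^{-s})$ on $\ell\le|x|\le L$. On the other hand, with $x_i=-\eta+(2i-1)h$,
\begin{equation}\label{eq:telescope}
\sum_{i=1}^m\Phi(x_i)=\Psi_{\phi_-}(\eta)-\Psi_{\phi_-}(-\eta)\to1 .
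\end{equation}
Apply Lemma \ref{lem:extrap}(b) at $x_i$, with $a=\ell-x_i$ and $b=\ell+x_i$, so that $\sqrt{ab}\le\ell$. Let $\vartheta=\sqrt{(L-\ell)/(L+\ell)}$. By \eqref{eq:omega}, its mirror image, and the concavity of $\arctan$, the two intervals have harmonic measure
\[
\frac2\pi\Big(\arctan\big(\vartheta\sqrt{b/a}\big)+\arctan\big(\vartheta\sqrt{a/b}\big)\Big)\ge\vartheta .
\]
Hence $|\Phi(x_i)|\le n^{s(2\pi\ell\gamma'-\vartheta)+o(1)}$, and \eqref{eq:telescope} forces $\gamma'\ge\vartheta/(2\pi\ell)$. Let $m\to\infty$, and then let $\eta\downarrow\eta_0$ along a sequence.

(ii) We may assume that $\eta_0$ is small, since otherwise the bound is trivial for large $C$. Put $L=\eta_0^{2/3}$, $a=\eta_0(1+C_1\eta_0^{1/3})$, and
\[
\Omega_L=\{x:x+\overline{B_L}\subset\Omega\},\qquad W=\Omega_L+B_{L+a}.
\]
The convex set $\Omega_L$ has volume at least $|\Omega|-L|\partial\Omega|$. It contains $(1-CL)\Omega$, so its surface area is at least $(1-CL)|\partial\Omega|$ with a larger $C$. Steiner's formula gives
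\[
|W|\ge|\Omega|+\big(a-CL(L+a)\big)|\partial\Omega|,\qquad\rho=|\Omega|+\eta_0|\partial\Omega|+O(\eta_0^2).
\]
Thus $|W|>\rho$ for a suitable $C_1=C_1(\Omega)$, and $0\in W$.

Each $v\in W$ has the form $x-\tau_0u$ with $x\in\Omega_L$, $|u|=1$ and $0\le\tau_0<L+a$. The segment $J_v=\{\tau u:a\le\tau\le L\}$ lies in $\Omega$, and $J_v+v\subset x+\overline{B_L}\subset\Omega$. So Lemma \ref{lem:split} applies. For every $b>0$, Lemma \ref{lem:extrap}(b) gives
\[
|\Psi_{\phi_j}(0)|\le n^{s(2\pi\gamma'\sqrt{ab}-\omega([a,L]))+o(1)} .
\]
By \eqref{eq:minusone} we must have $2\pi\gamma'\sqrt{ab}\ge\omega([a,L])$. Letting $b\downarrow0$ in \eqref{eq:omega} yields
\[
\gamma'\ge\frac{\sqrt{1-a/L}}{\pi^2a}\ge\frac{1-C\eta_0^{1/3}}{\pi^2\eta_0}.\qedhere
\]
\end{proof}

\begin{rem}
At $\rho=1$, the density of the jittered samples in \cite{GS}, the proof of the lower bound in (i) allows every small $\eta>0$ and gives $\gamma=\infty$. There a logarithmic band cannot give a stable scheme any algebraic order. Any positive amount of oversampling restores the logarithmic law.
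\end{rem}

\section{An Application to Edge Detection}\label{sec:edge}
The filter in Algorithm \ref{alg} is arbitrary. It can therefore be chosen to produce the regularized jump function considered in \cite{GS}, at a resolution of order $1/n$.

\begin{cor}
Let $d=1$, and let $\Lambda$ be a random pattern with $\rho>|\Omega|$. Let $h$ be a Schwartz function with $h(0)=1$ and spectrum in $[-1,1]$. Almost surely there is a tempered scheme with $r_n=O(\log n)$ such that
\[
\sup_{x\in\Omega}\Big|A_nf(x)-\sum_j[f](\xi_j)\,h\big(n_*(x-\xi_j)\big)\Big|=O(1/n)
\]
for every piecewise $C^1$ function $f$ on $\bR$ that vanishes outside $\Omega$ and has jumps $[f](\xi_j)$ at the points $\xi_j$.
\end{cor}
\begin{proof}
Use Algorithm \ref{alg} with $p=2$ and $\sigma(t)=2\pi i(t/n_*)\hat h(t/n_*)$, which is bounded uniformly in $n$. Since $|k^0|\le CnH_n^2$ everywhere, the kernel \eqref{eq:kernel} is $O(1/n)$ uniformly on $\Omega\times\Omega$ when $r$ is a large multiple of $\log n$. Also $Sf=f'*h(n_*\,\cdot)$, where $f'$ is the distributional derivative. The point masses of $f'$ give the stated sum, and its bounded part contributes $O(1/n)$.
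\end{proof}

\section{Conclusion}\label{sec:conclusion}
For random sampling patterns, convolutional gridding has two critical densities. The data determine the function from density $|\Omega|$ onward, but diagonal DCFs can recover it only from density $|\Omega-\Omega|$ onward. Strictly between the two, DCFs of polynomial size need a logarithmic band to reach an algebraic rate, and such a band suffices.

Several questions remain open. We have not closed the factor $\pi/2$ in Theorem \ref{thm:constant}(ii), or found the exact constant away from the Nyquist density. Outside the setting of Proposition \ref{prop:free}, the lower bounds for nondiagonal DCFs assume a bound on their size. They concern the width of the band, and do not exclude sparse matrices with a few distant entries. Finally, patterns whose density decays at high frequencies, such as the log sampling of \cite{GS}, are not covered.

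\end{document}
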